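# Determining state space anomalies in closed mean field games from passive observations of the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary mean field game with reflecting boundary, a known quadratic Hamiltonian with constant coefficients, and running cost $V(x)+f(\rho)$. Here $\rho$ is the population density and $f$ is a finite positive combination of positive powers. No input is applied. The equilibrium density is observed in an arbitrarily small window, for a set of population sizes that accumulates in $(0,\infty)$. We prove that these observations determine $V$ everywhere, provided $V$ is known outside a compact set whose complement is connected and contains the window. In dimensions two and three, $V$ may be any bounded function of bounded variation, so the anomaly may have any size, contrast and topology and needs no corners. In every dimension, $V$ may be piecewise smooth on a polyhedral partition. For bounded measurable costs $V(x)+g(x)f(\rho)$ with $\inf g>0$, we determine the support of the anomaly if its complement is connected and a local sign condition holds along its boundary. Finitely many population sizes do not determine $V$. The main proof continues the equilibrium analytically in the population size and identifies it locally with the Laplace transform of a wave with memory.

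## 1. Introduction

### 1.1. Problem Setup and Background

Let $\Omega'\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain. Consider a population of total size $M>0$ whose members move in $\Omega'$, are reflected at $\partial\Omega'$, and minimise a long-run average cost. Its equilibrium solves the stationary mean field game (MFG) system of Lasry and Lions [11],

$$
\begin{cases}
-D\Delta u+\frac{\kappa}{2}|\nabla u|^2+\lambda=F(x,Mm)&\text{in }\Omega',\\
-D\Delta m-\kappa\operatorname{div}(m\nabla u)=0&\text{in }\Omega',\\
\partial_\nu u=\partial_\nu m=0\ \text{ on }\partial\Omega',\qquad m\ge0,\quad \int_{\Omega'}m=1 .
\end{cases}\tag{1.1}
$$

The constants $D,\kappa>0$ are known. The unknowns are the value function $u$, the probability density $m$ and the ergodic constant $\lambda$. The running cost depends on the number of agents per unit volume, $\rho=Mm$:

$$
F(x,\rho)=V(x)+g(x)f(\rho),\qquad f(\rho)=\sum_{l=1}^Lc_l\rho^{\gamma_l},\qquad c_l>0,\quad \gamma_1>\dots>\gamma_L>0. \tag{1.2}
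$$

Here $V\in L^\infty(\Omega')$ is the cost of occupying a state, $f$ is the congestion law, and $g\in L^\infty(\Omega')$, with $\inf g>0$, is the local sensitivity to congestion.

Fix a compact set $\Omega\subset\Omega'$ with $\Omega'\setminus\Omega$ connected, and a background $V_0\in L^\infty(\Omega')$. We always assume that $V=V_0$ and $g=1$ outside $\Omega$. The *anomaly* $\omega\subset\Omega$ is the essential support of $|V-V_0|+|g-1|$.

Liu and Lo [12] introduced the problem of finding state space anomalies from outside. They prescribe $u$ and $m$ on an internal surface and measure the normal derivatives. For a congestion cost, however, (1.1) already has exactly one equilibrium. An observer who cannot intervene in the game has no boundary values to choose, and one equilibrium seen from outside does not determine $V$.

The size of the population does change without intervention: the same city has quiet days and busy days. We therefore fix a ball $O\subset\Omega'\setminus\Omega$, as small as we like, and consider the passive measurement

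$$
\mathcal M_F(M):=Mm\big|_O. \tag{1.3}
$$

Neither $u$ nor $\lambda$ is measured. Our main result has the following consequence.

**Theorem 1.1.** *Let $g\equiv1$ and let $f$ be known. Suppose that either $n\in\{2,3\}$ and $V$ has bounded variation, or $n\geq2$ and $V$ is piecewise $C^n$ on an unknown finite polyhedral partition. Then, within these classes, $V$ and hence $\omega$ are uniquely determined by $\mathcal M_F(M)$ for $M$ in any set with an accumulation point in $(0,\infty)$.*

The full statement is Theorem 2.8. It does not require the population sizes to be known, and it also recovers $f$ if one observed density is nonconstant. Theorem 2.9 recovers $\omega$ for merely bounded $V$ and $g$, under a connectedness condition and a sign condition.

### 1.2. Technical Developments and Discussion

The closest work is [12]. It treats polyhedral anomalies in the Hamiltonian or the running cost, by linearising at $(u,m)=(0,0)$ and analysing convex corners. Its argument identifies the coefficients at the vertices. Other uniqueness results for MFGs use families of controlled inputs near a reference state, which may be constant [14, 5, 6] or unknown [13]. Results based on a single evolution, such as [10], also use data in the whole domain at a fixed time. Costs of the form $V(x)+f(m)$ with a discontinuous $V$ are reconstructed numerically from time-dependent data in [17]. The survey [15] discusses large data for nonlinear equations and the use of solution branches as data. We know of no earlier theorem that recovers a spatially varying cost from uncontrolled stationary equilibria observed away from the unknown region.

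The Hopf–Cole transformation of [11] reduces (1.1) to a Gross–Pitaevskii, or logistic, equation, so our results also apply to the ground states of that equation. The proof of Theorem 1.1 then has three steps.

1. The equilibrium is real analytic in $M$. The data therefore determine the density outside $\Omega$ for arbitrarily crowded games.
2. A crowded game screens disturbances over a short length $1/k$. Near any point, its equilibrium is exponentially close to the solution of a model problem on $\mathbb R^n$. We continue this nonlinear model to a full half-plane $\operatorname{Re}k>\sigma_0$.
3. The inverse Laplace transform in $k$ solves a wave equation with memory, with initial velocity $-V$. Its time variable has nothing to do with time in the game. A Carleman estimate then gives uniqueness across a convex surface.

The main difficulty comes from the jumps of $V$. For complex $k$ they emit waves that focus and interact through a nonlinearity of size $|k|^2$. The resulting memory term need not be of lower order in the usual sense. Proposition 3.2 provides the bounds needed to absorb it.

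Several ingredients are borrowed. Passing from many frequencies to a wave equation is familiar in linear inverse source problems [4]. Step 3 follows Bukhgeim and Klibanov [2], in the form due to Imanuvilov and Yamamoto [8]; see [3] for regular memory kernels. Theorem 2.9 combines Isakov's choice of an exposed boundary point [9] with a large-parameter argument in the spirit of Ikehata's enclosure method [7].

Our measurement differs from that of [12], and our theorems do not contain theirs. In particular, we do not recover anomalies in the Hamiltonian. These can be invisible to passive observation: if $F$ does not depend on $x$, a constant pair $(u,m)$ is an equilibrium for every variable coefficient $\kappa(x)$. We make no claim about stability.

Section 2 contains the preliminaries and the precise statements. Section 3 constructs the analytic continuation, and Section 4 proves the theorems.

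## 2. Preliminaries

### 2.1. Notations and Basic Setting

We write $\|\cdot\|_p$ for spatial $L^p$ norms and $\|\cdot\|$ for the space-time $L^2$ norm. We put $\Box=\partial_t^2-\Delta$ and $\mathcal LY(k)=\int_0^\infty e^{-kt}Y(t)\,dt$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

Solutions of (1.1) are weak solutions, with $u$, $m$ and the test functions in $H^1\cap L^\infty$. Testing the second equation with $me^{\kappa u/D}$ shows that this function is constant. Thus $\phi=\sqrt{Mm}$ is a multiple of $e^{-\kappa u/2D}$, and the first equation becomes $-(2D^2/\kappa)\Delta\phi+F\phi=\lambda\phi$. After dividing $F$ and $\lambda$ by $2D^2/\kappa$, the system is equivalent to

$$
-\Delta\phi+F(x,\phi^2)\phi=\lambda\phi\ \text{ in }\Omega',\qquad \partial_\nu\phi=0\ \text{ on }\partial\Omega',\qquad \inf\phi>0, \tag{2.1}
$$

with $\phi\in H^1\cap L^\infty$ and $\int\phi^2=M$. We also record that

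$$
\gamma_Lf(\rho)\le\rho f'(\rho)\le\gamma_1f(\rho). \tag{2.2}
$$

**Lemma 2.1.** *Let $\lambda_*$ be the lowest Neumann eigenvalue of $-\Delta+V$. Problem (2.1) is solvable exactly when $\lambda>\lambda_*$, and its solution $\phi_\lambda$ is unique. The map $\lambda\mapsto\phi_\lambda\in C(\overline{\Omega'})$ is real analytic, and $\phi_\lambda\to0$ as $\lambda\downarrow\lambda_*$. The map $\lambda\mapsto\int\phi_\lambda^2$ is an increasing diffeomorphism onto $(0,\infty)$. For $\lambda>\|V\|_\infty$,*

$$
\frac{\lambda-\|V\|_\infty}{\sup g}\le f(\phi_\lambda^2)\le\frac{\lambda+\|V\|_\infty}{\inf g}. \tag{2.3}
$$

*Proof.* By De Giorgi–Nash–Moser theory up to the boundary, the Neumann resolvent $(1-\Delta)^{-1}:L^\infty\to C(\overline{\Omega'})$ is compact, and the principal eigenfunction $\phi_*$ is continuous and positive on $\overline{\Omega'}$. Testing (2.1) with $\phi_*$ gives $\lambda>\lambda_*$. Two solutions with the same $\lambda$ satisfy the identity of Brezis and Oswald [1],

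$$
\int(\phi_1^2+\phi_2^2)\Big|\nabla\log\frac{\phi_1}{\phi_2}\Big|^2+\int g\,\big(f(\phi_1^2)-f(\phi_2^2)\big)(\phi_1^2-\phi_2^2)=0,
$$

so they coincide.

For $\lambda>\lambda_*$, small multiples of $\phi_*$ are subsolutions, and $c\phi_*$ is a supersolution once $gf(c^2\phi_*^2)\ge\lambda-\lambda_*$. This gives existence and the limit at $\lambda_*$. Constant sub- and supersolutions give (2.3).

The linearised operator is $(-\Delta+F-\lambda)+2g\phi^2f'(\phi^2)$. The first summand is nonnegative, since it annihilates $\phi>0$. So the linearised operator has a positivity-preserving inverse. The analytic implicit function theorem applies and gives $\partial_\lambda\phi_\lambda>0$. ∎

**Lemma 2.2.** *Suppose $y$ is bounded and $-\Delta y+cy=\psi$ in $B(x_0,2r)$, where $c,\psi$ are bounded, $c\ge\mu^2$ and $\mu>0$. Then*

$$
|y|\le\mu^{-2}\|\psi\|_\infty+2n\,e^{-\mu r/\sqrt n}\|y\|_\infty\quad\text{in }B(x_0,r).
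$$

*Proof.* On the cube of half-side $r/\sqrt n$ centred at $x^*\in B(x_0,r)$, compare $\pm y$ with the supersolution $\mu^{-2}\|\psi\|_\infty+\|y\|_\infty\sum_i\cosh(\mu(x_i-x_i^*))/\cosh(\mu r/\sqrt n)$. ∎

### 2.2. Geometrical Setup

In place of a corner, we shall use a point $x_0$ at which a closed ball $\mathcal B$ encloses and touches the support of the difference of two costs. We put the origin at the point of $\partial\mathcal B$ opposite to $x_0$ and set

$$
\Phi(x,t)=\tfrac12|x|^2-\tfrac18t^2 .
$$

On $\mathcal B\times[0,\infty)$, this function attains its maximum only at $(x_0,0)$. The next estimate is classical (compare [8]). We include the short proof.

**Lemma 2.3.** *Let $K$ be a compact subset of $\{0\le t<|x|\}$. Let $Z\in C([0,\infty);H^1)\cap C^1([0,\infty);L^2)$ be supported in $K$, with $Z(\cdot,0)=0$ and $\Box Z\in L^2$. There are $C,s_0$, depending only on $K$, such that for $s\ge s_0$,*

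$$
\|e^{s|x|^2/2}\partial_tZ(\cdot,0)\|_2+s^{1/2}\|e^{s\Phi}\nabla_{x,t}Z\|+s^{3/2}\|e^{s\Phi}Z\|\le C\|e^{s\Phi}\Box Z\|.
$$

*Proof.* Extend $Z$ oddly in $t$. Then $Z\in H^1$ and $\Box Z\in L^2$ on $\mathbb R^{n+1}$. To bound the second and third terms, we may mollify and assume that $Z$ is smooth and real. Put $z=e^{s\Phi}Z$ and

$$
Az=-\Box z+s^2\big(|x|^2-\tfrac{t^2}{16}\big)z,\qquad Bz=-2s\big(x\cdot\nabla z+\tfrac t4z_t\big)-s\big(n-\tfrac34\big)z .
$$

Then $Az+Bz=-e^{s\Phi}\Box Z+sz$, and integration by parts gives

$$
\int Az\,Bz=s\int\big(|\nabla z|^2+\tfrac12z_t^2\big)+3s^3\int\big(|x|^2-\tfrac{t^2}{32}\big)z^2 .
$$

Since $2\int Az\,Bz\le\|Az+Bz\|^2$, the two bounds follow for large $s$.

Now integrate $\frac{d}{dt}\int e^{2s\Phi}|\nabla_{x,t}Z|^2dx$ over $t>0$, which is justified by mollifying in $x$. This bounds the square of the first term by

$$
2\|e^{s\Phi}\Box Z\|\,\|e^{s\Phi}Z_t\|+Cs\|e^{s\Phi}\nabla_{x,t}Z\|^2\le C\|e^{s\Phi}\Box Z\|^2.\qquad∎
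$$

### 2.3. Main Results

**Definition 2.4.** A real, bounded, compactly supported function $V$ on $\mathbb R^n$ belongs to the class $\mathcal A$ if one of the following holds:

- **(a)** $n\in\{2,3\}$ and $V$ has bounded variation;
- **(b)** $\displaystyle\sup_{r\ge0}\int_{\mathbb R^n}\frac{|\hat V(\xi)|}{1+\big||\xi|-r\big|}\,d\xi<\infty$.

A function $V\in L^\infty(\Omega')$ is *admissible* if, near each point of $\Omega$, it agrees with a function in $\mathcal A$.

**Lemma 2.5.** *Condition (b) holds for every finite sum $\sum_la_l\chi_{\Pi_l}$, where $a_l\in C^n(\mathbb R^n)$ and the $\Pi_l$ are bounded polyhedra. It also holds if $V\in H^{(n-1)/2}(\mathbb R^n)$.*

*Proof.* By Cauchy–Schwarz, it suffices that the numbers $I_j=\int_{j-1\le|\xi|<j}|\hat V|$ be square summable. For $V\in H^{(n-1)/2}$, this follows from Cauchy–Schwarz on each shell.

In the polyhedral case, triangulation and a partition of unity reduce us to $V=a\prod_{i\le d}\chi_{\{y_i>0\}}$, where $a\in C_c^n$, $0\le d\le n$, and $y$ is a system of affine coordinates. Differentiating $V$ at most once in each $y_i$ gives a finite measure. Hence $|\hat V|\le C\prod_i(1+|\eta_i|)^{-1}$ in the dual coordinates $\eta$.

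Write $|\xi|=p(\eta)$. Since $\sum_i\eta_i\partial_ip=p$, each point of the $j$-th shell, $j\ge2$, has an index $i$ with $|\eta_i|\ge cj$ and $|\partial_ip|\ge c$. As $p$ is convex, the points with index $i$ occupy length at most $2/c$ on each line parallel to the $\eta_i$-axis. Integrating first in $\eta_i$ gives $I_j\le Cj^{-1}\log^{n-1}(1+j)$. ∎

**Definition 2.6.** Put $F_0=V_0+f$. The cost $F$ is *one-sided* if each point of $\partial\omega$ has a neighbourhood $U$, a sign $\pm$ and a number $\rho_0$ such that

$$
\pm\big(F(x,\rho)-F_0(x,\rho)\big)\ge0\quad\text{for a.e. }x\in U\text{ and all }\rho\ge\rho_0 .
$$

This holds, for instance, if $g-1$ has a fixed sign and is bounded away from zero in $\omega\cap U$, whatever $V$ is. It also holds if $g=1$ and $V-V_0$ has a fixed sign in $U$.

**Definition 2.7.** Two costs $F_1,F_2$ with the same $V_0$ *give the same measurements* if there is a set $\mathcal P\subset(0,\infty)$, with an accumulation point in $(0,\infty)$, such that for each $M\in\mathcal P$ we have $\mathcal M_{F_1}(M)=\mathcal M_{F_2}(M')$ for some $M'>0$.

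**Theorem 2.8.** *Let $F_i=V_i+f_i$, $i=1,2$, be of the form (1.2), with $V_i$ admissible and equal to $V_0$ outside $\Omega$. Suppose that they give the same measurements. Assume either that $f_1=f_2$, or that $\mathcal M_{F_1}(M)$ is a nonconstant function on $O$ for some $M\in\mathcal P$. Then $f_1=f_2$ and $V_1=V_2$ almost everywhere. In particular, $\omega_1=\omega_2$.*

**Theorem 2.9.** *Let $n\ge2$, and let $F_i=V_i+g_if$, $i=1,2$, be one-sided costs of the form (1.2), with $\omega_i\subset\Omega$ and $\Omega'\setminus\omega_i$ connected. If they give the same measurements, then $\omega_1=\omega_2$.*

The next result shows that three hypotheses cannot be dropped: that $\mathcal P$ is infinite in Theorem 2.8, that $g$ is fixed there, and that the costs are one-sided in Theorem 2.9.

**Proposition 2.10.** *Let $\Omega\subset\Omega'$ be concentric balls and $V_0=0$.*

1. *For any $f$ and any finite set of population sizes, there are distinct smooth $V_1,V_2$, supported in $\Omega$, such that the costs $V_i+f$ give the same densities on $\Omega'\setminus\Omega$ for those sizes.*
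2. *For $f(\rho)=\rho^\gamma$, there are smooth $V,g$ with $\omega=\Omega$ such that $V+gf$ and $f$ give the same density on $\Omega'\setminus\Omega$ for every $M$.*

## 3. Analytic Continuation in the Population Size

We first continue the data along the real axis.

**Lemma 3.1.** *Under the hypotheses of Theorem 2.8 or 2.9, the two congestion laws agree. For all large $\lambda$, we have $\phi_{1,\lambda}=\phi_{2,\lambda}$ on every connected open subset of $\Omega'$ that contains $O$ and on which $F_1=F_2$.*

*Proof.* Let $\phi^2$ be a common observed density, with ergodic constants $\lambda_1,\lambda_2$. Equation (2.1) gives $f_1(\phi^2)-f_2(\phi^2)=\lambda_1-\lambda_2$ on $O$. If $\phi$ is nonconstant, then $f_1-f_2$ is constant on an interval. It is analytic on $(0,\infty)$ and tends to $0$ at $0$, so it vanishes. In all cases, therefore, $f_1=f_2$, and $\lambda_1=\lambda_2$ for every observation.

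By Lemma 2.1, these values of $\lambda$ accumulate at some $\lambda^\circ>\lambda_{*,1}$. Also $\lambda^\circ>\lambda_{*,2}$, because $\phi_{2,\lambda}\to0$ at $\lambda_{*,2}$ while $\phi_{1,\lambda^\circ}>0$. By analyticity, $\phi_{1,\lambda}=\phi_{2,\lambda}$ on $O$ for all $\lambda>\max_i\lambda_{*,i}$. Where $F_1=F_2$, their difference $y$ satisfies $|\Delta y|\le C_\lambda|y|$, and elliptic unique continuation applies. ∎

For the rest of this section, $g\equiv1$. For $\lambda>0$, define $\bar\rho$, $k>0$ and $w$ by

$$
f(\bar\rho)=\lambda,\qquad k^2=2\bar\rho f'(\bar\rho),\qquad \phi=\sqrt{\bar\rho}\,(1+w).
$$

Then $k$ increases to $\infty$ with $\lambda$, and the equation in (2.1) becomes

$$
(-\Delta+k^2)w=-V+h,\qquad h=h(w):=-Vw-k^2N(w,k), \tag{3.1}
$$

where

$$
N(w,k)=\sum_l\frac{c_l\bar\rho^{\gamma_l}}{k^2}\Big[(1+w)^{2\gamma_l+1}-1-(2\gamma_l+1)w\Big].
$$

The number $\zeta=\log\bar\rho$ satisfies

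$$
\gamma_1\zeta=2\log k-\log(2\gamma_1c_1)-\log\Big(1+\sum_{l>1}\frac{\gamma_lc_l}{\gamma_1c_1}e^{(\gamma_l-\gamma_1)\zeta}\Big).
$$

For large $\operatorname{Re}k$, this is a contractive fixed point equation on the unit disc centred at $\gamma_1^{-1}(2\log k-\log(2\gamma_1c_1))$. So the factors $c_l\bar\rho^{\gamma_l}/k^2$ extend to bounded holomorphic functions on a right half-plane. There $N$ is a power series in $w$ that starts with $w^2$ and has uniformly bounded coefficients.

Write $k=\sigma+\mathrm i\tau$ with $\sigma\ge2$, and let $R_k=(-\Delta+k^2)^{-1}$ on $\mathbb R^n$. Factorising $|\xi|^2+k^2$ gives

$$
\big||\xi|^2+k^2\big|\ge\tfrac12\big(\sigma+\big||\xi|-|\tau|\big|\big)\big(|\xi|+|k|\big). \tag{3.2}
$$

By Plancherel's theorem,

$$
\|kR_kz\|_2\le\frac2\sigma\|z\|_2,\qquad\int_{\mathbb R}\|kR_kz\|_2^2\,d\tau\le\frac C\sigma\|z\|_2^2. \tag{3.3}
$$

**Proposition 3.2.** *Let $V\in\mathcal A$. There are $\sigma_0$ and a decreasing function $\varepsilon(\sigma)\to0$ with the following properties. For $\sigma>\sigma_0$, equation (3.1) has a solution $w(\cdot,k)\in H^2\cap L^\infty(\mathbb R^n)$. It is real for real $k$, and holomorphic in $k$ with values in $L^\infty$. The function $h$ is holomorphic with values in $L^2$, and*

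$$
\sup_\tau\|w\|_\infty^2+\int\|w\|_\infty^2\,d\tau+\int\|h\|_2^2\,d\tau\le\varepsilon(\sigma)^2\le\tfrac14. \tag{3.4}
$$

*Moreover, for all $s>0$ and $z\in L^2$,*

$$
s\,\sup_\tau\|k^2w\,R_{k+s}z\|_2^2+\int\|k^2w\,R_{k+s}z\|_2^2\,d\tau\le\varepsilon(\sigma)^2\|z\|_2^2. \tag{3.5}
$$

*Proof.* We solve $w=-R_kV+R_kh(w)$ by iteration from $w=0$. In each case below, the iterates are holomorphic, are real for real $k$, and converge locally uniformly in $k$. The resulting $h$ is holomorphic in $L^\infty$ and locally bounded in $L^2$, hence holomorphic in $L^2$. It remains to prove the contraction property and the estimates.

**Case (b).** We use the norm $\|w\|_*=(2\pi)^{-n}\|\hat w\|_1$, which is submultiplicative and dominates $\|w\|_\infty$. From (3.2) and (b),

$$
\|R_kV\|_*\le\frac{C_0}{|k|},\qquad\|R_kz\|_*\le\frac{2\|z\|_*}{\sigma|k|}.
$$

Since $|\xi+\eta|+|k|\ge1+\big||\xi|-|\eta|\big|$, we also have

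$$
\|R_k(Vw)\|_*\le\frac C\sigma\|w\|_*\sup_\eta\int\frac{|\hat V(\xi)|\,d\xi}{|\xi+\eta|+|k|}\le\frac C\sigma\|w\|_* .
$$

On the ball $\|w\|_*\le2C_0/|k|$, the map $N(\cdot,k)$ has Lipschitz constant at most $C/|k|$. So $w\mapsto R_kh(w)$ has Lipschitz constant at most $C/\sigma$ there. For large $\sigma$ we obtain a solution with $\|w\|_\infty\le C/|k|$.

On this ball $|h(w)|\le C|k||w|$. By (3.3) and induction, every iterate has $L^2$ norm at most $2\|R_kV\|_2$, and so does the limit. Thus $\|h\|_2\le C\|kR_kV\|_2$ and $|k^2w|\le C|k+s|$. Now (3.3) gives (3.4) and (3.5), with $\varepsilon^2=C/\sigma$.

**Case (a).** Let $P_j$, $j\ge1$, be the Fourier projection onto $\{j-1\le|\xi|<j\}$. For $n=2,3$,

$$
\|P_jz\|_\infty\le Cj\|P_jz\|_2,\qquad\|P_jz\|_4\le Cj^{1/4}\|P_jz\|_2. \tag{3.6}
$$

The first bound is Cauchy–Schwarz. For $n=2$, the second follows from the Hausdorff–Young and Hölder inequalities. For $n=3$, integrate over $j-1<\mu<j$ the Stein–Tomas estimate [16]

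$$
\Big\|\int_{|\xi|=\mu}e^{\mathrm ix\cdot\xi}\psi(\xi)\,dS\Big\|_{L^4(\mathbb R^3)}\le C\mu^{1/4}\|\psi\|_{L^2(|\xi|=\mu)} .
$$

Define

$$
\|z\|_{(k)}=|k|^{3/4}\|z\|_4+\|z\|_\infty,\qquad d_j=\sigma+\big|j-|\tau|\big|,\qquad\beta_z(k)=\sum_j\frac{\|P_jz\|_2}{d_j}.
$$

Use (3.2), (3.6) and $|k|^{3/4}j^{1/4}\le|k|+j$. Then use Cauchy–Schwarz with $\sum_jd_j^{-5/4}\le C\sigma^{-1/4}$. This gives

$$
\|R_kz\|_{(k)}\le C_0\beta_z(k),\qquad\beta_z(k)^2\le C\sigma^{-1/4}\sum_j\frac{\|P_jz\|_2^2}{d_j^{3/4}}\le\frac C\sigma\|z\|_2^2. \tag{3.7}
$$

Put $a(k)=|k|^{1/2}\beta_V(k)$. We claim that

$$
a(k)^2\le C\sigma^{-3/4},\qquad\sup_{r\ge0}\int\frac{a(k)^2\,d\tau}{(1+|r-|\tau||)^{3/4}}\le C. \tag{3.8}
$$

Since $V$ is bounded and of bounded variation, $\|V(\cdot+y)-V\|_2^2\le C|y|$. Averaging over $|y|\le1/J$ and using Plancherel's theorem, we find that $b_j=\|P_jV\|_2$ satisfies

$$
\sum_{j\ge J}b_j^2\le C/J\qquad(J\ge1). \tag{3.9}
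$$

In particular, $\sum b_j$ and $\sum jb_j^2$ are uniformly bounded over the dyadic blocks $J\le j<2J$. If $j\le|k|/2$, then $d_j\ge|k|/2$, so these indices contribute at most $C|k|^{-1}\log|k|$ to $\beta_V$. Treating the other indices as in (3.7), we obtain

$$
a(k)^2\le C|k|^{-3/4}+C|k|\sum_{j>|k|/2}b_j^2\,d_j^{-3/4}.
$$

With (3.9), this proves the first part of (3.8). For the second part, use $|k|<2j$ in the sum, together with

$$
\int_{\mathbb R}(1+|j-t|)^{-3/4}(1+|r-t|)^{-3/4}dt\le C(1+|r-j|)^{-1/2}.
$$

The integral in (3.8) is then at most $C+C\sum_jjb_j^2(1+|r-j|)^{-1/2}$. On all but at most three dyadic blocks we have $|r-j|\ge J/2$, so the sum is bounded independently of $r$. This proves (3.8). Taking $r=0$ gives

$$
\int\beta_V(k)^2d\tau=\int\frac{a(k)^2}{|k|}\,d\tau\le C\sigma^{-1/4}. \tag{3.10}
$$

Now let $w,w'$ lie in the ball $\|w\|_{(k)}\le2C_0\beta_V(k)$. For large $\sigma$ they are bounded by $1/2$, and

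$$
\begin{aligned}
\|h(w)-h(w')\|_2&\le\|V\|_2\|w-w'\|_\infty+C|k|^2\big(\|w\|_4+\|w'\|_4\big)\|w-w'\|_4\\
&\le C\big(1+a(k)\big)\|w-w'\|_{(k)} .
\end{aligned}
$$

By (3.7) and (3.8), the map $w\mapsto R_kh(w)$ has Lipschitz constant at most $C\sigma^{-1/2}$. For large $\sigma$ we obtain a solution with $\|w\|_{(k)}+\|h\|_2\le C\beta_V(k)$. Then (3.7) and (3.10) give (3.4).

Finally, Hölder's inequality and (3.7) give

$$
\|k^2wR_{k+s}z\|_2\le|k|^2\|w\|_4\|R_{k+s}z\|_4\le C\,a(k)\,\beta_z(k+s).
$$

We have $\beta_z(k+s)^2\le Cs^{-1}\|z\|_2^2$, so the first term of (3.5) is at most $C\sigma^{-3/4}\|z\|_2^2$. By (3.7) and (3.8), the second is at most

$$
C\sigma^{-1/4}\sum_j\|P_jz\|_2^2\int\frac{a(k)^2\,d\tau}{(1+|j-|\tau||)^{3/4}}\le C\sigma^{-1/4}\|z\|_2^2.\qquad∎
$$

## 4. Proof of Main Results

The central step is a local uniqueness theorem.

**Theorem 4.1.** *Let $F_i=V_i+f$, $i=1,2$. Let $\mathcal B$ be a closed ball and $x_0\in\Omega'\cap\partial\mathcal B$. Suppose that, in a neighbourhood $U$ of $x_0$, each $V_i$ agrees with some $\tilde V_i\in\mathcal A$, and that $\phi_{1,\lambda}=\phi_{2,\lambda}$ in $U\setminus\mathcal B$ for all large $\lambda$. Then $V_1=V_2$ almost everywhere near $x_0$.*

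*Proof.* Choose the origin as in Section 2.2. Take $r<|x_0|/2$ with $B(x_0,2r)\subset U\cap\Omega'$, and put $t_0=r/(2\sqrt n)$. Let $w_i,h_i$ be given by Proposition 3.2 for $\tilde V_i$, with common $\sigma_0$ and $\varepsilon$.

**Step 1. The wave equation.** By (3.4) and the Paley–Wiener theorem, $h_i=\mathcal LH_i$ with $e^{-\sigma_0t}H_i\in L^2(\mathbb R^n\times(0,\infty))$. Let $Y_i$ be the finite energy solution of

$$
\Box Y_i=H_i,\qquad Y_i(\cdot,0)=0,\qquad\partial_tY_i(\cdot,0)=-\tilde V_i .
$$

Then $\|Y_i(t)\|_{H^1}+\|\partial_tY_i(t)\|_2\le Ce^{\sigma_0t}$, and $\mathcal LY_i=R_k(h_i-\tilde V_i)=w_i$.

Put $Y=Y_1-Y_2$, $W=w_1-w_2$ and $v=\tilde V_2-\tilde V_1$. We have

$$
h_1-h_2=vw_2-qW,\qquad q=\tilde V_1+k^2\int_0^1\partial_wN(w_2+\alpha W,k)\,d\alpha .
$$

Hence

$$
\Box Y=vY_2-Q,\qquad\mathcal LQ=qW,\qquad Y(\cdot,0)=0,\qquad\partial_tY(\cdot,0)=v. \tag{4.1}
$$

Note that $|q|\le C+C|k|^2(|w_1|+|w_2|)$. After enlarging $\varepsilon(\sigma)$, which still decreases to $0$, estimates (3.3) and (3.5) give

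$$
\|qR_{k+s}z\|_2\le\varepsilon s^{-1/2}\|z\|_2,\qquad\int\|qR_{k+s}z\|_2^2\,d\tau\le\varepsilon^2\|z\|_2^2. \tag{4.2}
$$

**Step 2. The wave vanishes outside $\mathcal B$ for a short time.** Let $k$ be real and large. The true equilibria give functions $w_i^\circ=\phi_{i,\lambda}/\sqrt{\bar\rho}-1$. By (2.2), (2.3) and (3.4), both $w_i^\circ$ and $w_i$ tend uniformly to $0$ as $k\to\infty$. Both solve (3.1) in $B(x_0,2r)$ with the same potential. Their difference therefore solves $-\Delta y+cy=0$ with $c\ge k^2/4$. Lemma 2.2 gives $|w_i^\circ-w_i|\le Ce^{-t_0k}$ in $B(x_0,r)$. By the hypothesis,

$$
|W(\cdot,k)|\le Ce^{-t_0k}\quad\text{in }B(x_0,r)\setminus\mathcal B .
$$

Let $\psi\in C_c^\infty(B(x_0,r)\setminus\mathcal B)$. The function $e^{t_0k}\int W\psi\,dx$ is holomorphic and of exponential type for $\operatorname{Re}k\ge\sigma_0+1$. It is bounded on the boundary line and on the real half-axis. By the Phragmén–Lindelöf principle in the two quadrants, it is bounded throughout.

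Divide this function by $k$ and apply the Paley–Wiener theorem. It follows that $\int_0^t\!\int Y\psi\,dx\,dt'=0$ for $t\le t_0$. Thus

$$
Y=0\quad\text{in }\big(B(x_0,r)\setminus\mathcal B\big)\times[0,t_0]. \tag{4.3}
$$

**Step 3. Localisation.** Choose $\chi\in C_c^\infty(B(x_0,r))$ equal to $1$ on $B(x_0,r/2)$, and $\eta\in C_c^\infty([0,t_0))$ equal to $1$ on $[0,t_0/2]$. Put

$$
Z=\chi\eta Y,\qquad\chi_s=e^{s|x|^2/2}\chi,\qquad\mathcal N=\|e^{s\Phi}\Box Z\|<\infty .
$$

Lemma 2.3 gives

$$
\|\chi_sv\|_2+s^{1/2}\|e^{s\Phi}\nabla_{x,t}Z\|+s^{3/2}\|e^{s\Phi}Z\|\le C\mathcal N. \tag{4.4}
$$

From here on, constants are independent of both $s$ and $\sigma$.

Let $E=B(x_0,r/2)\times[0,t_0/2)$ and $\Phi_0=|x_0|^2/2$. By (4.3), $Z$ is supported in $\mathcal B\times[0,t_0]$. So there is $\delta>0$ with $\Phi\le\Phi_0-\delta$ on $\operatorname{supp}Z\setminus E$. On $E$ we have $\Box Z=vY_2-Q$. With $\theta(t)=e^{-st^2/8}\mathbf 1_{[0,t_0/2)}(t)$, this yields

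$$
\mathcal N\le\|\theta\chi_svY_2\|+\|\theta\chi_sQ\|+Ce^{s(\Phi_0-\delta)}. \tag{4.5}
$$

**Step 4. Absorbing the memory.** Let $\sigma>\sigma_0$, $\varepsilon=\varepsilon(\sigma)$ and $s\ge\max(s_0,4\sigma^2)$. The function $e^{\sigma t-st^2/8}$ rises from $1$ to at most $e^{1/2}$ and then decreases. Hence $\vartheta=\min(1,e^{\sigma t}\theta)$ is nonincreasing, and

$$
e^{-\sigma t}\vartheta\le\theta\le2e^{-\sigma t}\vartheta\le2e^{-\sigma t}. \tag{4.6}
$$

By Plancherel's theorem, (3.4) and (4.4),

$$
\|\theta\chi_svY_2\|\le2\Big(\int\|\chi_svw_2\|_2^2\,d\tau\Big)^{1/2}\le2\varepsilon\|\chi_sv\|_2\le C\varepsilon\mathcal N. \tag{4.7}
$$

For the memory term, put $G=\big((\partial_t+s)^2-\Delta\big)(\chi_sY)$ for $t>0$. Then $e^{-\sigma t}G\in L^2$. The initial conditions in (4.1) give $\chi_sW=R_{k+s}(\chi_sv+\mathcal LG)$, and therefore

$$
\mathcal L(\chi_sQ)=qR_{k+s}(\chi_sv)+qR_{k+s}\mathcal LG. \tag{4.8}
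$$

Define $T$ by $\mathcal L(TG)=qR_{k+s}\mathcal LG$. Its operator-valued symbol is holomorphic and bounded by $\varepsilon s^{-1/2}$ on $\operatorname{Re}k\ge\sigma$. So $T$ has norm at most $\varepsilon s^{-1/2}$ on $e^{\sigma t}L^2(\mathbb R^n\times(0,\infty))$. It commutes with forward time shifts, and is thus causal. For every $t_1>0$, it follows that

$$
\int_0^{t_1}e^{-2\sigma t}\|TG\|_2^2\,dt\le\frac{\varepsilon^2}{s}\int_0^{t_1}e^{-2\sigma t}\|G\|_2^2\,dt .
$$

The nonincreasing function $\vartheta^2$ is a positive superposition of indicators of intervals $(0,t_1)$. Hence (4.6) gives $\|\theta\,TG\|\le2\varepsilon s^{-1/2}\|\theta G\|$.

For $t<t_0/2$ we have $\chi_sY=e^{s|x|^2/2}Z$. Using (4.4),

$$
\|\theta G\|\le C\big(\mathcal N+s\|e^{s\Phi}\nabla_{x,t}Z\|+s^2\|e^{s\Phi}Z\|\big)\le Cs^{1/2}\mathcal N .
$$

Also, (4.8), Plancherel's theorem and the second bound in (4.2) give $\|\theta(\chi_sQ-TG)\|\le2\varepsilon\|\chi_sv\|_2$. Altogether,

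$$
\|\theta\chi_sQ\|\le C\varepsilon\mathcal N. \tag{4.9}
$$

Fix $\sigma$ so large that the right sides of (4.7) and (4.9) add up to at most $\mathcal N/2$. Then (4.4) and (4.5) give

$$
\|e^{s|x|^2/2}\chi v\|_2\le Ce^{s(\Phi_0-\delta)}\quad\text{for all large }s .
$$

Letting $s\to\infty$, we find that $v=0$ almost everywhere in $B(x_0,r/2)\cap\{|x|^2/2>\Phi_0-\delta\}$. This is a neighbourhood of $x_0$. ∎

### 4.1. An Anomaly in the State Cost $V$

*Proof of Theorem 2.8.* By Lemma 3.1, $f_1=f_2$. Suppose that the essential support $S\subset\Omega$ of $V_1-V_2$ is nonempty. Fix a point outside $S$, and let $\mathcal B$ be the smallest closed ball with that centre that contains $S$. Then there is $x_0\in S\cap\partial\mathcal B$.

Start at any point of $\Omega'\setminus\mathcal B$ and move radially away from the centre. Just before first reaching $\partial\Omega'$, the path lies in $\Omega'\setminus\Omega$. So the open set $(\Omega'\setminus\mathcal B)\cup(\Omega'\setminus\Omega)$ is connected. It contains $O$, and $F_1=F_2$ on it.

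Lemma 3.1 now gives $\phi_{1,\lambda}=\phi_{2,\lambda}$ in $\Omega'\setminus\mathcal B$ for all large $\lambda$. By Theorem 4.1, $V_1=V_2$ near $x_0$, which contradicts $x_0\in S$. ∎

Theorem 1.1 follows, because its costs are admissible by Definition 2.4(a) and Lemma 2.5.

### 4.2. An Anomaly in Both $V$ and $g$

*Proof of Theorem 2.9.* Suppose that $\omega_1\not\subset\omega_2$. Let $U$ be the component of $\Omega'\setminus(\omega_1\cup\omega_2)$ that contains $O$. It is a proper open subset of the connected set $\Omega'\setminus\omega_2$. So there is $x_0\in\partial U\cap(\Omega'\setminus\omega_2)$, and necessarily $x_0\in\partial\omega_1$.

Choose $r$ so that $B(x_0,4r)\subset\Omega'\setminus\omega_2$ and Definition 2.6 holds for $F_1$ on this ball, with sign $\pm$ and threshold $\rho_0$. Letting $\rho\to\infty$ shows that $\pm(g_1-1)\ge0$ there. Hence, for $\rho\ge\rho_0+1$,

$$
\pm(F_1-F_0)(x,\rho)\ge\ell(x):=\pm(F_1-F_0)(x,\rho_0+1)\ge0 .
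$$

Moreover, $\ell>0$ almost everywhere on the set where $(V_1,g_1)\ne(V_0,1)$. Since $x_0\in\omega_1$, the integral of $\ell$ over every small ball around $x_0$ is positive.

Let $\lambda$ be large, and write $\phi_i=\phi_{i,\lambda}$ and $\bar\phi=\sqrt{f^{-1}(\lambda)}$. By (2.2) and (2.3), $\phi_i\asymp\bar\phi$. For $a,b\asymp\bar\phi$, the difference quotient $[a,b]:=(f(a^2)-f(b^2))/(a-b)$, read as a derivative when $a=b$, satisfies $[a,b]\asymp\lambda/\bar\phi$. In $B(x_0,4r)$,

$$
\big(-\Delta+\phi_2[\phi_2,\bar\phi]\big)(\phi_2-\bar\phi)=-V_0\phi_2 .
$$

Lemma 2.2 gives $|\phi_2-\bar\phi|\le C\bar\phi/\lambda$ in $B=B(x_0,2r)$. Thus $f(\phi_2^2)-\lambda$ stays bounded there.

In $B$, the function $y=\pm(\phi_2-\phi_1)/\bar\phi$ therefore satisfies

$$
-\Delta y+cy=\pm(F_1-F_0)(x,\phi_1^2)\frac{\phi_1}{\bar\phi}\ge c_0\ell,\qquad c=V_0+f(\phi_2^2)-\lambda+\phi_1[\phi_1,\phi_2]\asymp\lambda,
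$$

with $c_0>0$. Split $y=y_1+y_2$, where $y_1$ vanishes on $\partial B$ and $y_2$ solves the homogeneous equation. Since $y$ is uniformly bounded, the maximum principle and Lemma 2.2 give $|y_2|\le Ce^{-\mu_0\sqrt\lambda}$ in $B(x_0,r)$, for some $\mu_0>0$.

Choose $C_1$ with $c\le C_1\lambda$, and let $\mathcal G$ be the Dirichlet Green function of $-\Delta+C_1\lambda$ in $B$. The maximum principle gives $y_1\ge c_0\int\mathcal G(\cdot,x')\ell(x')\,dx'$.

Let $x,x'\in B(x_0,\delta)$, where $\delta<r$. If $|x-x'|\le\lambda^{-1/2}$, comparison with the Green function of $B(x',2\lambda^{-1/2})$ and scaling give $\mathcal G(x,x')\ge1/C$. Harnack's inequality along a chain of balls of radius comparable to $\lambda^{-1/2}$ then gives, in general,

$$
\mathcal G(x,x')\ge C^{-1}e^{-C_2\delta\sqrt\lambda},
$$

with $C_2$ independent of $\delta$ and $\lambda$. Fix $\delta<\mu_0/C_2$. Then $y>0$ in $B(x_0,\delta)$ for large $\lambda$. But Lemma 3.1 gives $y=0$ on the nonempty set $U\cap B(x_0,\delta)$, a contradiction.

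Hence $\omega_1\subset\omega_2$, and equality follows by symmetry. ∎

### 4.3. Indistinguishable Anomalies

*Proof of Proposition 2.10.* (1) Let $J$ be the number of population sizes. If $V$ is radial, then so is $\phi$, by uniqueness. In $\Omega'\setminus\Omega$ it solves an ordinary differential equation, and is determined there by the two numbers $\lambda$ and $\phi|_{\partial\Omega'}$.

These $2J$ numbers depend continuously on $V$, by the implicit function theorem as in Lemma 2.1. Take a $(2J+1)$-dimensional space of smooth radial functions supported in $\Omega$. The Borsuk–Ulam theorem gives $V\ne0$ in this space such that $V$ and $-V$ produce the same $2J$ numbers.

(2) Choose a smooth $\psi>0$ with $\operatorname{supp}(\psi-1)=\Omega$ and $\int_{\Omega'}(\psi^2-1)=0$. Set $V=\Delta\psi/\psi$ and $g=\psi^{-2\gamma}$. Then $\lambda^{1/(2\gamma)}\psi$ solves (2.1) for every $\lambda>0$. It has the same total population as the background solution $\lambda^{1/(2\gamma)}$, and agrees with it outside $\Omega$. ∎
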